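# Classification at Almost Every Cost: Fast Rates for Misspecified VC Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much data does it take to classify as well as the best member of a model that may be wrong? At a fixed misclassification cost the answer is classical: with VC dimension $V$ and $n$ observations, the worst-case excess risk is of order $\sqrt{V/n}$. We show that no distribution is this hard at many costs at once:

• There is a randomized class probability estimator whose expected excess risk, averaged over uniform costs, is $O((V/n)^{2/3})$ for every distribution. The competing classifier is chosen separately for each cost, and gains at one cost are not credited against losses at another. For the worst model of dimension $V$ the bound is optimal up to a constant.

• The same rate holds for all bounded decision problems with finitely many outcomes and actions, with a covering dimension in place of $V$, provided the distribution of costs makes near-ties unlikely. This condition does not involve the distribution of the data.

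• In general the estimator has to leave the model. Procedures that return a linear classifier can be held to the rate $n^{-1/2}$ at all costs, even in the plane.

• For two classes and uniform costs the fast rate is attained, with high probability and up to a logarithm, by polynomially many exact cost-weighted fits of the model.

**Keywords:** Proper scoring rules, cost-weighted misclassification, tailoring, agnostic learning, fast rates, omniprediction, treatment choice, stagewise fitting.

# 1 Introduction

Let $Y\in\{0,1\}$ be a response, $\mathbf X$ a predictor, and $\eta(\mathbf x)=P[Y=1|\mathbf X=\mathbf x]$. If false positives cost $c$ and false negatives $1-c$, a probability estimate $q$ incurs the loss

$$\mathbf L_c(y|q)=y\,(1-c)\,1_{[q\le c]}+(1-y)\,c\,1_{[q>c]}\ .$$

Write $\mathcal L_c$ for the corresponding risk. By the representation of Shuford, Albert and Massengill (1966) and Schervish (1989), the risks of proper scoring rules are the mixtures $\mathcal L_\omega=\int\mathcal L_c\,\omega(dc)$. Buja, Stuetzle and Shen (2005, Section 7), henceforth **BSS**, drew two lessons from this fact:

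- *Costs are rarely known exactly*, so one should ask for good performance on average over a weight $\omega(dc)$.
- *A biased model needs a different fit for each cost.* The natural benchmark is therefore the right hand side of

$$\inf_{q()}\mathcal L_\omega(q())\ \ge\ \int\inf_{q()}\mathcal L_c(q())\,\omega(dc)\ .\tag{1}$$

Following Hand and Vinciotti (2003), BSS pursued the cost-specific optima by "tailoring" the fitting criterion to $c$. We ask how fast this benchmark can be reached.

For one cost and a model of VC dimension $V$, the minimax excess risk is of order $\sqrt{V/n}$ (Vapnik and Chervonenkis 1974; see Boucheron, Bousquet and Lugosi 2005). Since (1) averages such problems, one expects the same rate. **For weights with a bounded density the correct rate is $(V/n)^{2/3}$.** Thus excess risk $\epsilon$ at a typical cost takes $V/\epsilon^{3/2}$ observations instead of $V/\epsilon^2$, with no assumption on the data. The same is true for several classes and for the choice among treatments.

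For correct models the exponent $2/3$ is no surprise. It arises in cube root asymptotics (Kim and Pollard 1990) and under the margin condition $P[|\eta(\mathbf X)-c|\le t]=O(t)$ of Tsybakov (2004), which always holds on average over $c$. For wrong models this reasoning fails. Very different classifiers can then be nearly tied at every cost, even if the labels are free of noise (Section 8). Our argument uses the margin of the *estimate* in place of the margin of $\eta$. An estimate that does not depend on $c$ cannot be close to many values of $c$.

What was known without margin conditions? For a fixed distribution one can obtain $o(n^{-1/2})$ (Luedtke and Chambaz 2017), but at equal costs this is already the optimal distribution-by-distribution rate for models as simple as thresholds (Hanneke and Moran 2026). Bousquet and Zhivotovskiy (2021) obtain fast rates for wrong models by giving the learner an option to abstain that its competitors lack. Here learner and competitors have the same actions.

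The closest work concerns "omnipredictors" (Gopalan et al. 2022), single estimates that serve many losses. Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025) bound the *largest* excess risk over costs by $\sqrt{V/n}$, up to logarithms. With several classes the corresponding rates of Hu, Tian and Yang (2026) deteriorate as classes are added. Faster rates are known for squared multicalibration error (Luo, Senapati and Sharan 2025), for swap regret (Okoroafor 2026) and for mixable losses (Liu, Luo and Ratliff 2026). For two classes and a finite model, methods of this kind yield our rate up to logarithms, as we show in Section 9, although we have not seen the cost-by-cost conclusion stated. The general theorem has no logarithms and no loss in the exponent for many classes, and it needs a different argument (Sections 4–6). So does the algorithm of Section 10, which accesses the model only by fitting it.

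# 2 Costs, gaps and models

Let $\mathcal Y$ be a finite set of outcomes and $\mathcal A$ a finite set of $K\ge2$ actions. A *cost* $c$ is a parameter, drawn from a probability measure $\omega$, that determines a loss $\mathbf L_c(y|a)\in[0,1]$. For a probability vector $p$ on $\mathcal Y$ put

$$\mathbf R_c(p|a)=\sum_y p_y\,\mathbf L_c(y|a)\ .$$

The *Bayes action* $b_c(p)$ minimizes $\mathbf R_c(p|a)$, with ties broken in a fixed order. The *gap* is

$$w_c(p)=\min_{a\ne b_c(p)}\mathbf R_c(p|a)-\mathbf R_c(p|b_c(p))\ .$$

**Definition:** *The weight $\omega$ satisfies the "tie condition" with constant $A$ if*

$$\omega\{c:\ w_c(p)\le t\}\le A\,t\qquad\text{for all }p\text{ and all }t>0\ .\tag{2}$$

Gaps are at most 1, hence $A\ge1$. Here are three examples:

- **Two classes.** We have $b_c(q)=1_{[q>c]}$ and $w_c(q)=|q-c|$. If $\omega$ has a density bounded by $1/\sigma$, then $A=2/\sigma$. This covers squared error loss and the tailored Beta weights of BSS with $\alpha,\beta\ge1$.

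- **$K$ classes.** Let $\mathbf L_c(y|a)=c_y1_{[a\ne y]}$, where $c_1,\dots,c_K\in[1/2,1]$ are independent with densities bounded by $1/\sigma$. A Bayes action $a$ maximizes $c_ap_a$, so $p_a\ge1/(2K)$. Given the other costs, it has gap at most $t$ only if $c_a$ lies in an interval of length $2Kt$. Summing over $a$ gives $A=2K^2/\sigma$.

- **One uncertain price.** Let $\mathbf L_c(y|a)=(\mathbf L(y|a)+c\,g_a)/2$, where $\mathbf L\in[0,1]$ is arbitrary and the quantities $g_a\in[0,1]$ differ pairwise by at least $\gamma$. Let $c\in[0,1]$ have a density bounded by $1/\sigma$. A gap of at most $t$ puts $c$ within $2t/\gamma$ of a corner of the lower envelope of $K$ lines. There are fewer than $K$ corners, so $A=4K/(\gamma\sigma)$. This includes treatment choice from a trial with equally likely arms (Kitagawa and Tetenov 2018): $y$ records the arm and a binary result, and $\mathbf L(y|a)$ indicates a failure on arm $a$.

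A *model* $\mathcal H$ is a nonempty set of rules $h:\mathcal X\to\mathcal A$.

**Definition:** *A model has "dimension" at most $D\ge1$ if, for all $\mathbf x_1,\dots,\mathbf x_M$ and all $\epsilon\in(0,1]$, it has a subset of size at most $(e/\epsilon)^D$ such that every rule agrees with some member of the subset in all but at most $\epsilon M$ places.*

Haussler (1995) showed that an $\epsilon$-separated family in a class of VC dimension $V\ge1$ has at most $e(V+1)(2e/\epsilon)^V$ members. For two actions we may therefore take $D=4V$. For $K$ actions the same theorem, applied to the graphs of the rules, gives $D=O(V\log K)$, where $V$ is the VC dimension of the graphs.

We allow a different model $\mathcal H_c$ for every cost. An *estimator* turns $n$ i.i.d. observations into probability vectors $\hat p(\mathbf x)$, possibly using random numbers. It is not told $c$. Its expected excess risk at an independent observation $(\mathbf X,Y)$ is

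$$\mathcal E_c=\mathbf E\,\mathbf L_c\big(Y\,|\,b_c(\hat p(\mathbf X))\big)-\inf_{h\in\mathcal H_c}\mathbf E\,\mathbf L_c\big(Y\,|\,h(\mathbf X)\big)\ .$$

This can be negative, so we bound its positive part $(\mathcal E_c)_+$. Throughout, $C$ denotes absolute constants that may change from line to line. As is customary, losses and extrema over models are assumed measurable in all arguments.

# 3 Uncertain costs permit the rate $n^{-2/3}$

**Theorem 1:** *In the setting of Section 2, let $\omega$ satisfy the tie condition with constant $A$, and let every $\mathcal H_c$ have dimension at most $D$. For each $n\ge1$ there is a randomized estimator such that, for every distribution of $(\mathbf X,Y)$,*

$$\int(\mathcal E_c)_+\ \omega(dc)\ \le\ C\,A^{1/3}\left(\frac Dn\right)^{2/3}.\tag{3}$$

The proof takes up Sections 4–6. The numbers of outcomes and actions enter only through $A$ and $D$, and the union of the models $\mathcal H_c$ need not have finite dimension. The first example of Section 2 answers our question about (1):

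**Corollary:** *Consider two classes, a model $\mathcal H$ of VC dimension $V\ge1$, and a proper scoring rule whose weight is a probability density bounded by $1/\sigma$. There is a randomized estimator $\hat q$ such that, for every distribution,*

$$\mathbf E\,\mathcal L_\omega(\hat q)\ \le\ \int\inf_{h\in\mathcal H}\mathcal L_c(h)\,\omega(dc)+C\,\sigma^{-1/3}(V/n)^{2/3}\ .$$

Tailoring to a window of width $\sigma$ thus has the statistical price $\sigma^{-1/3}$. The classical rate reappears only when the window has shrunk to $\sqrt{V/n}$.

**Corollary:** *Under the conditions of Theorem 1 there is a sequence of estimators such that, for every distribution and $\omega$-almost every $c$, one has $(\mathcal E_c)_+=o(n^{-2/3}\log^2n)$.*

For a **proof**, use only the first $2^k$ observations when $2^k\le n<2^{k+1}$, and call the excess risk $\mathcal E_{c,k}$. By (3) the series $\sum_{k\ge1}k^{-2}2^{2k/3}(\mathcal E_{c,k})_+$ has a finite integral, so its terms tend to zero almost everywhere. $\square$

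The exceptional costs depend on the distribution, so there is no conflict with lower bounds at a prescribed cost.

# 4 A maximal inequality with unequal penalties

Let $(\mathcal F_t)$ be a filtration, and let $\xi_t(a)$ be $\mathcal F_t$-measurable variables with

$$\mathbf E\big[e^{u(\xi_t(a)-\xi_t(a'))}\,\big|\,\mathcal F_{t-1}\big]\le e^{u^2/2}\qquad(u\in\mathbb R,\ \ a,a'\in\mathcal A)\ .\tag{4}$$

Let $a_t,a_t'$ be predictable actions and $\lambda>0$. Taking $u=2\lambda$ and applying Markov's inequality to the resulting supermartingale gives

$$P\Big[\sum_t\big(\xi_t(a_t)-\xi_t(a'_t)-\lambda1_{[a_t\ne a'_t]}\big)>z\Big]\le e^{-2\lambda z}\ .\tag{5}$$

We need a version that is uniform over a model, in the manner of the offset processes of Liang, Rakhlin and Sridharan (2015), but with penalties that vary from point to point. Put $\psi(u)=\min(1,u^{-2})$, with $\psi(0)=1$.

**Lemma 1:** *Let $H\subset\mathcal A^T$ be the restriction to $T$ points of a model of dimension at most $D$. Let $H$, $g\in\mathcal A^T$ and $w_1,\dots,w_T\ge0$ be nonrandom. Under (4), for every $\delta>0$,*

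$$\mathbf E\max_{h\in H}\Big(\sum_t\big(\xi_t(g_t)-\xi_t(h_t)-w_t1_{[h_t\ne g_t]}\big)\Big)_+\le C\Big(\frac D\delta+\delta\sum_t\psi(w_t/\delta)\Big)\ .$$

**Proof:** We first treat a constant penalty $\lambda>0$ on a set $J$ of $M$ indices. Let $d$ be Hamming distance on $J$, and put $X(h)=\sum_{t\in J}(\xi_t(g_t)-\xi_t(h_t))$. We claim

$$\mathbf E\max_h\big(X(h)-\lambda d(h,g)\big)_+\le\frac{CD\ell}{\lambda}\ ,\qquad\ell=1+\log_+\frac{M\lambda^2}D\ .\tag{6}$$

Let $r_k=2^{-k}D/\lambda^2$ for $k\ge0$. There are $r_k$-nets of $H$ with at most $e^{D(\ell+k)}$ members. Denote by $h^k$ a nearest member to $h$. Once $r_k<1$ we have $h^k=h$ on $J$, and therefore

$$X(h)-\lambda d(h,g)\le\big[X(h^0)-\lambda d(h^0,g)\big]+\lambda r_0+\sum_{k\ge0}\big|X(h^{k+1})-X(h^k)\big|\ .$$

By (5) and a union bound, the largest positive part of the bracket has expectation at most $(D\ell+1)/(2\lambda)$. The middle term equals $D/\lambda$. At level $k$ there are at most $e^{2D(\ell+k+1)}$ increments, and by (4) each is sub-Gaussian with variance parameter at most $2r_k$. Their expected maximum is at most $C\sqrt{r_kD(\ell+k+1)}$. The sum over $k$ is at most $CD\sqrt\ell/\lambda$, which proves (6).

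Now split the indices into $J_0=\{w_t\le\delta\}$ and $J_j=\{2^{j-1}\delta<w_t\le2^j\delta\}$ for $j\ge1$, of sizes $M_j$. It suffices to maximize separately on each part. On $J_0$, add and subtract the penalty $\delta$. By (6) this part contributes at most $C(D/\delta+\delta M_0)$. On $J_j$ use (6) with $\lambda=2^{j-1}\delta$, together with

$$\log_+(M_j4^j\delta^2/D)\le j\log16+M_j4^{-j}\delta^2/D\ .$$

This part contributes at most $C(j2^{-j}D/\delta+\delta M_j4^{-j})$. Since $\psi(w_t/\delta)\ge4^{-j}$ on $J_j$, summation completes the proof. $\square$

# 5 Posterior forecasts have small regret at most costs

Fix points $\mathbf x_1,\dots,\mathbf x_N$. Their labels $\mathbf y\in\mathcal Y^N$ are disclosed in a uniformly random order $i_1,\dots,i_N$. A *strategy* $F$ issues a forecast $p_t$ of $y_{i_t}$, based on $i_1,\dots,i_t$ and the labels disclosed so far. Its regret is

$$\mathrm{Reg}_c(F,\mathbf y)=\mathbf E_{\rm order}\sum_{t=1}^N\mathbf L_c(y_{i_t}|b_c(p_t))-\min_{h\in\mathcal H_c}\sum_{i=1}^N\mathbf L_c(y_i|h(\mathbf x_i))\ .$$

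For a prior $\pi$ on $\mathcal Y^N$, let $F_\pi$ forecast the conditional law of the next label, or the uniform law after a history of probability zero. The prior need not have anything to do with the models.

**Proposition 1:** *Under the conditions of Theorem 1, every prior satisfies*

$$\sum_{\mathbf y}\pi(\mathbf y)\int\mathrm{Reg}_c(F_\pi,\mathbf y)_+\,\omega(dc)\ \le\ B_N:=C\,A^{1/3}D^{2/3}N^{1/3}\ .$$

A competitor that departs from the Bayes action pays the gap, and these payments offset the noise from which it might profit. Lemma 1 cannot be applied directly, because the gaps change as labels come in. We therefore freeze the gaps at an earlier time, and use the random order to show that the frozen penalties have already been paid.

**Proof:** Draw $\mathbf y$ from $\pi$, independently of the order, and fix $c$ until the last step. Let $h^*$ attain the minimum in the regret, and write $h^*_t=h^*(\mathbf x_{i_t})$. Let $\theta$ be the indicator of $\mathrm{Reg}_c(F_\pi,\mathbf y)>0$. Both $h^*$ and $\theta$ are functions of $\mathbf y$ alone.

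*Step 1: Frozen forecasts.* Let $\mathcal F_t$ be generated by the entire order and the first $t$ disclosed labels. For $s\le t$ let $p_{s,t}$ be the law of $y_{i_t}$ given $\mathcal F_{s-1}$. Independence of labels and order gives $p_{t,t}=p_t$. Put

$$b_{s,t}=b_c(p_{s,t})\ ,\qquad w_{s,t}=w_c(p_{s,t})\ ,\qquad v_{s,t}=w_{s,t}\,1_{[b_{s,t}\ne h^*_t]}\ ,\qquad o_t=\mathbf E\,\theta v_{t,t}\ .$$

Exchanging $i_s$ and $i_t$ preserves the joint law of labels and order. It leaves $\theta$, $h^*$ and the first $s-1$ disclosures unchanged. Hence

$$\mathbf E\,\theta v_{s,t}=o_s\qquad(s\le t)\ .\tag{7}$$

*Step 2: Noise and payments.* Define $\xi_t(a)=\mathbf L_c(y_{i_t}|a)-\mathbf R_c(p_t|a)$. Given $\mathcal F_{t-1}$, a difference of two such variables is centered and lies in an interval of length 2. Thus (4) holds by Hoeffding's lemma. By the definition of the gap,

$$\mathbf L_c(y_{i_t}|b_{t,t})-\mathbf L_c(y_{i_t}|h^*_t)\le\xi_t(b_{t,t})-\xi_t(h^*_t)-v_{t,t}\ .$$

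Multiplying by $\theta$, summing and taking expectations, we obtain

$$\mathbf E\,\mathrm{Reg}_c(F_\pi,\mathbf y)_+\le\mathbf E\,\theta\sum_t\big(\xi_t(b_{t,t})-\xi_t(h^*_t)\big)-\sum_to_t\ .\tag{8}$$

*Step 3: One block of time.* Let $I_k=\{t\le N:2^k\le t<2^{k+1}\}$. The block $I_0$ contributes at most 2 to the first sum in (8). Consider a nonempty $I_k$ with $k\ge1$, a time $s\in I_{k-1}$, and a number $\delta>0$. With sums running over $t\in I_k$, define

$$Z_1=\Big(\sum\big(\xi_t(b_{t,t})-\xi_t(b_{s,t})-\tfrac\delta8\,1_{[b_{t,t}\ne b_{s,t}]}\big)\Big)_+\ ,$$

$$Z_2=\Big(\sum\big(\xi_t(b_{s,t})-\xi_t(h^*_t)-\tfrac18\,v_{s,t}\big)\Big)_+\ .$$

By (5), $\mathbf EZ_1\le4/\delta$. Conditionally on $\mathcal F_{2^k-1}$, the points of the block and all $b_{s,t}$ and $w_{s,t}$ are fixed. Lemma 1, with penalties $w_{s,t}/8$ and scale $\delta/8$, therefore gives

$$\mathbf EZ_2\le C\Big(\frac D\delta+\delta\sum\mathbf E\,\psi_{s,t}\Big)\ ,\qquad\text{where }\psi_{s,t}=\psi(w_{s,t}/\delta)\ .$$

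If $b_{t,t}\ne b_{s,t}$, one of these actions differs from $h^*_t$. If its gap exceeds $\delta$, so does its $v$, and otherwise its $\psi$ equals 1. Consequently

$$\delta\,1_{[b_{t,t}\ne b_{s,t}]}\le v_{t,t}+v_{s,t}+\delta\psi_{t,t}+\delta\psi_{s,t}\ .$$

Combining these bounds with (7) yields

$$\mathbf E\,\theta\sum\big(\xi_t(b_{t,t})-\xi_t(h^*_t)\big)\le\frac18\sum o_t+\frac{|I_k|}4\,o_s+C\Big(\frac D\delta+\delta\sum\mathbf E(\psi_{t,t}+\psi_{s,t})\Big)\ .\tag{9}$$

*Step 4: Summing over blocks and costs.* Average (9) over $s\in I_{k-1}$. As $|I_k|\le2|I_{k-1}|$, the second term becomes at most $\frac12\sum_{s\in I_{k-1}}o_s$. After summation over $k$, each $o_t\ge0$ has a coefficient of at most $5/8$. These terms are absorbed by the last sum in (8).

It remains to integrate the last term of (9) over $c$. *The forecasts $p_{s,t}$ do not depend on $c$*, and for every $p$ the tie condition gives

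$$\int\psi(w_c(p)/\delta)\,\omega(dc)=\int_0^1\omega\{c:w_c(p)<\delta u^{-1/2}\}\,du\le2A\delta\ .$$

Block $k$ thus contributes at most $C(D/\delta+2^kA\delta^2)$. The choice $\delta=(D/(2^kA))^{1/3}$ makes this $CA^{1/3}D^{2/3}2^{k/3}$. Summing over $2^k\le N$ proves the proposition, the contribution of $I_0$ being absorbed because $A,D\ge1$. $\square$

# 6 From posterior forecasts to an estimator

The **proof** of Theorem 1 is completed by two known devices: minimax duality for regret (Abernethy et al. 2009), and the leave-one-out argument of Haussler, Littlestone and Warmuth (1994).

*Removing the prior.* To a strategy $F$ attach the vector $z(F)$ with coordinates

$$z_{\mathbf y}(F)=\int\mathrm{Reg}_c(F,\mathbf y)_+\,\omega(dc)\in[0,N]\ ,\qquad\mathbf y\in\mathcal Y^N\ .$$

Let $\mathcal K$ be the convex hull of the vectors $z(F_\pi)$ for rational priors $\pi$. We claim that $\mathcal K$ meets the open convex set $\{z:\max_{\mathbf y}z_{\mathbf y}<B_N+1\}$. If not, a hyperplane separates the two sets. Its normal is nonnegative, so some prior has $\langle\pi,z\rangle\ge B_N+1$ on $\mathcal K$. As $\mathcal K$ is bounded, a nearby rational prior $\pi'$ has $\langle\pi',z(F_{\pi'})\rangle>B_N$, contrary to Proposition 1.

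The regret of a mixture of strategies is the mixture of their regrets, and the positive part is convex. Hence some finite mixture $\bar F$ with rational weights satisfies

$$\int\mathrm{Reg}_c(\bar F,\mathbf y)_+\,\omega(dc)\le B_N+1\qquad\text{for every }\mathbf y\ .\tag{10}$$

These mixtures form a countable list that does not depend on $\mathbf x_1,\dots,\mathbf x_N$. Taking the first that satisfies (10) is a measurable choice.

*The estimator.* Let $N=n+1$. Insert the new point $\mathbf x$ at a uniformly random position $i$ in the list of training points, and find $\bar F$ for the enlarged list. Draw a strategy from $\bar F$ and draw a random order. Report the forecast made for position $i$. This uses training labels only.

The enlarged list of labeled observations is i.i.d. and independent of $i$. The expected loss at the new point is therefore $1/N$ times the expected total loss of $\bar F$. Also, the expected minimum of the total loss over $\mathcal H_c$ is at most $N$ times the infimum of the risk. It follows that

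$$\mathcal E_c\le\frac1N\,\mathbf E\,\mathrm{Reg}_c(\bar F,\mathbf y)\le\frac1N\,\mathbf E\,\mathrm{Reg}_c(\bar F,\mathbf y)_+\ .$$

The right hand side is nonnegative, so it also bounds $(\mathcal E_c)_+$. Integration and (10) give (3). $\square$

# 7 The rate cannot be improved

The dependence of (3) on all three of $A$, $D$ and $n$ is optimal. The argument is the standard hypercube construction for monotone regression.

**Theorem 2:** *For every $V\ge1$ there is a two-class model of VC dimension $V$ with the following property. Let $\omega$ be uniform on an interval of length $\sigma\ge\sqrt{V/n}$ inside $[1/4,3/4]$. For every procedure, even one that is told $c$, some distribution has*

$$\int\mathcal E_c\,\omega(dc)\ \ge\ \tfrac1{512}\,\sigma^{-1/3}(V/n)^{2/3}\ .$$

**Proof:** On $\{1,\dots,V\}\times\mathbb N$ take the classifiers $1_{[j\ge t_v]}$, with one threshold $t_v$ for each row $v$. Their VC dimension is $V$. Put

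$$m=\lceil3(n\sigma^2/V)^{1/3}\rceil\le4(n\sigma^2/V)^{1/3}\ ,$$

and cut the interval into $m$ consecutive pieces of length $\Delta=\sigma/m$. Let $\mathbf X$ be uniform on the $Vm$ points with $j\le m$. Choose $\eta(v,j)$ to be one of the two endpoints of the $j$th piece, by independent fair coins. Each row is nondecreasing, so the model contains the Bayes classifier for every cost.

Changing one coin changes the law of the sample by a Kullback-Leibler divergence of at most

$$\frac n{Vm}\cdot\frac{\Delta^2}{3/16}\le\frac{16}{81}\ .$$

By Pinsker's inequality the total variation distance is below $1/2$. For $c$ in the middle half of piece $j$, each point $(v,j)$ therefore receives the non-Bayes label with probability at least $1/4$. Each such error adds at least $\Delta/(4Vm)$ to the excess risk. These costs have weight $1/2$, so the average over coins and costs is at least $\Delta/(32m)=\sigma/(32m^2)$. $\square$

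# 8 Tailored linear fits are slow at every cost

Could the fast rate be had by fitting the model separately at each cost, with a well-chosen criterion? In general it cannot. That slow rates occur with noise-free labels is known for equal costs (Ben-David and Urner 2014). The following example works for all costs at once.

**Proposition 2:** *Let $\mathcal H$ be the halfplanes in $\mathbb R^2$. For each $n$ there are two distributions with noise-free labels such that, for every $c\in(0,1)$ and every procedure that returns a halfplane, the expected excess risk averaged over the two distributions is at least $\min(c,1-c)/(24\sqrt n)$.*

**Proof:** Label one diagonal pair of corners of a square 1 and the other pair 0. Under $P_+$ the two corners of each pair have masses $(1+\epsilon)/4$ and $(1-\epsilon)/4$. Under $P_-$ these masses are exchanged.

Every halfplane misclassifies a corner, and any corner can be the only one misclassified. With $c_0=\min(c,1-c)$, the best risk is $c_0(1-\epsilon)/4$ under either distribution. The two risks of a fixed halfplane add up to at least $c_0/2$, so its two excess risks add up to at least $c_0\epsilon/2$.

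For $\epsilon=1/(3\sqrt n)$ the samples have divergence $n\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le1/3$. Their laws thus share mass at least $1/2$, and the average excess risk is at least $c_0\epsilon/8$. $\square$

# 9 Combining a finite pool of classifiers

The estimator of Section 6 solves a game of exponential size. We now give an explicit algorithm for two classes and one model $\mathcal H$ of VC dimension $V\ge1$. A *tailored fit* is an exact minimization over $\mathcal H$ of the empirical $\mathbf L_c$, for one cost on one subset of the data.

**Theorem 3:** *Let $n\ge3$, $\beta\in(0,1)$ and $\Lambda=V\log n+\log(1/\beta)$. There is an algorithm that uses $O(n^2\log n)$ tailored fits, and polynomially many arithmetic operations and evaluations of fitted classifiers, with the following property. For every distribution, with probability at least $1-\beta$, its randomized output $\hat q$ satisfies*

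$$\int_0^1\Big(\mathcal L_c(\hat q)-\inf_{h\in\mathcal H}\mathcal L_c(h)\Big)_+dc\ \le\ C\,(\Lambda/n)^{2/3}\ .$$

The algorithm alternates between fitting a pool of classifiers and combining it. We identify classifiers with sets and work with the *gain*

$$G_c(S)=\mathbf E\,(Y-c)1_S(\mathbf X)\ ,\qquad c\in\mathbb R\ .$$

For $c\in[0,1]$ one has $\mathcal L_c(S)=(1-c)\mathbf EY-G_c(S)$. All estimates take values in the grid $\{0,1/n,\dots,1\}$.

**Lemma 2:** *Let $\mathcal G$ be a given pool of at most $(n+2)^3$ sets. Let $8\Lambda\le m\le n$ and $\lambda=(\Lambda/m)^{1/3}$. From $m$ fresh observations one can compute in polynomial time a randomized $q$ such that, with probability at least $1-\beta/n$,*

$$\int_0^1\Big(\max_{S\in\mathcal G}G_c(S)-G_c(\{q>c\})\Big)_+dc\le C\lambda^2\ .$$

The procedure is borrowed from online calibration. It is defensive forecasting (Vovk, Takemura and Shafer 2005) with the two-point randomization of Foster (1999); see also Gupta et al. (2022).

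**Proof:** For each $S\in\mathcal G$ and each grid value $c$, keep a weight $M_t(S,c)$, initially 1. For the $t$th observation define

$$f(q)=\sum_{S,c}M_{t-1}(S,c)\,\big(1_S(\mathbf x_t)-1_{[q>c]}\big)\ .$$

If $f(0)\le0$, forecast $q_t=0$. Otherwise, if $f(1)\ge0$, forecast $q_t=1$. In the remaining case, randomize between adjacent grid values at which $f$ changes sign, so that $\mathbf Ef(q_t)=0$. In all cases $\mathbf E(y-q_t)f(q_t)\le n^{-1}\sum M_{t-1}$ for both values of $y$. Update

$$M_t=M_{t-1}(1+\lambda Z_t)\ ,\qquad Z_t=(y_t-q_t)\big(1_S(\mathbf x_t)-1_{[q_t>c]}\big)\ .$$

The output $q$ applies the forecasting rule of a uniformly chosen round to the new point.

By construction $\mathbf E\sum M_m\le e(n+2)^4$. Let $\mathbf E_{t-1}$ denote expectation given the first $t-1$ rounds. Since $\lambda\le1/2$, and $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, each of the variables

$$M_m^{-1}\exp\Big(\sum_t\mathbf E_{t-1}(\lambda Z_t-2\lambda^2Z_t^2)\Big)$$

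has expectation at most 1. Apply Markov's inequality to their sum and to $\sum M_m$. With probability at least $1-\beta/n$ we obtain $\sum_t\mathbf E_{t-1}(Z_t-2\lambda Z_t^2)\le C\Lambda/\lambda$ for all $S$ and $c$.

Let $Q$ be the event that $1_S(\mathbf X)\ne1_{[q>c]}$. Division by $m$ gives

$$\mathbf E\,(Y-q)\big(1_S-1_{[q>c]}\big)\le2\lambda P(Q)+C\lambda^2\ .$$

This extends to all $c\in[0,1]$, because rounding $c$ down to the grid does not change $1_{[q>c]}$. Finally $(q-c)(1_S-1_{[q>c]})=-|q-c|\,1_Q$, so

$$G_c(S)-G_c(\{q>c\})\le\mathbf E\,(2\lambda-|q-c|)_++C\lambda^2\ .$$

The first term on the right integrates over $c$ to at most $4\lambda^2$. $\square$

# 10 Stagewise refitting attains the fast rate

We regard the random numbers used by an estimate as additional independent coordinates of $\mathbf X$, so that its level sets are ordinary sets. Given the current estimate $q$ and two fresh subsamples of size $m$, a *stage* proceeds as follows:

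- **Refit.** For every level set $U_u=\{q>u\}$, $u\in\mathbb R$, and every cost in the grid, compute two tailored fits on the first subsample: one outside $U_u$ and one inside.
- **Pool.** Collect the sets $(h\setminus U_u)\cup(h'\cap U_u)$. Here $h$ is one of the outside fits for $U_u$ or the empty set, and $h'$ is one of the inside fits or the whole space.
- **Combine.** Apply Lemma 2 on the second subsample to obtain $q_{new}$.

There are at most $n+2$ level sets, so a stage uses $O(n^2)$ fits and the pool $\mathcal G$ has at most $(n+2)^3$ members. Refitting on level sets also appears in the boosting method of Globus-Harris et al. (2023). What we need here is that a stage reduces the excess risk by a constant *factor*. Put

$$G^*(c)=\sup_{h\in\mathcal H}G_c(h)\ ,\qquad r(c)=G^*(c)-G_c(U_c)\ ,\qquad\mathcal R(q)=\int r(c)_+\,dc\ .$$

Note that $G^*$ is convex and that $r\le0$ outside $[0,1]$.

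**Lemma 3:** *With $m$ and $\lambda$ as in Lemma 2, a stage achieves $\mathcal R(q_{new})\le\frac14\mathcal R(q)+C\lambda^2$ with probability at least $1-2\beta/n$.*

**Proof:** *Step 1: Sampling error acts like a shift of the cost.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). For a class of events of VC dimension at most $V$, with probability at least $1-\beta'$ all its members satisfy

$$|\hat P(S)-P(S)|\le C\big(\sqrt{P(S)\tau}+\tau\big)\ ,\qquad\tau=\frac{V\log(2m+1)+\log(8/\beta')}m\ .$$

Apply it to the sets $S=h\setminus U_u$ and $S=U_u\setminus h$, intersected with $\{Y=0\}$ and $\{Y=1\}$, and take a union bound over level sets. Then $\tau\le C\lambda^3$. With probability at least $1-\beta/n$ the empirical gains of all these sets satisfy

$$|\hat G_c(S)-G_c(S)|\le\lambda P(S)+C\lambda^2\qquad(0\le c\le1)\ .\tag{11}$$

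Define the best gains available from adding and from removing:

$$\gamma^+(u,c)=\sup_h\big(G_c(h\setminus U_u)\big)_+\ ,\qquad\gamma^-(u,c)=\sup_h\big(-G_c(U_u\setminus h)\big)_+\ .$$

The first is nonincreasing in $c$ and the second nondecreasing. We claim that for all $u$ and all $c\in[0,1]$,

$$\max_{S\in\mathcal G}G_c(S)\ge G_c(U_u)+\gamma^+(u,c+3\lambda)+\gamma^-(u,c-3\lambda)-C\lambda^2\ .\tag{12}$$

If $\gamma^+(u,c+3\lambda)=0$, add nothing to $U_u$. Otherwise $c+3\lambda<1$, and as $\lambda\ge1/n$ there is a grid value $c'\in[c+\lambda,c+2\lambda]$. Let $\hat S$ be the part outside $U_u$ of the outside fit at cost $c'$. For every $S=h\setminus U_u$, two applications of (11) give

$$G_c(\hat S)\ge\hat G_{c'}(\hat S)-C\lambda^2\ge\hat G_{c'}(S)-C\lambda^2\ge G_{c+3\lambda}(S)-2C\lambda^2\ .$$

Removal is symmetric, with a grid value $c'\in[c-2\lambda,c-\lambda]$, because the inside fit maximizes $-\hat G_{c'}(U_u\setminus h)$. The added and removed sets are disjoint, so their effects add up to (12).

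*Step 2: Averaging over nearby level sets.* Let $W=24\lambda$ and $\kappa(t)=e^{-|t|/W}/(2W)$. For $c\in\mathbb R$ put

$$\bar r(c)=\int\kappa(u-c)\big(G^*(c)-G_c(U_u)\big)\,du\ ,\qquad\Gamma^\pm(c)=\int\kappa(u-c)\,\gamma^\pm(u,c)\,du\ .$$

We bound $\bar r$ in two ways. First, the identity $G_c(h)-G_c(U)=G_c(h\setminus U)-G_c(U\setminus h)$ shows that $\bar r\le\Gamma^++\Gamma^-$. Second, Jensen's inequality for $G^*$ and the identity $G_c(U_u)=G_u(U_u)+(u-c)P[q>u]$ show that

$$\bar r(c)\le\Phi(c):=\int\kappa(u-c)\,r(u)_+\,du+\mathbf E\,\chi(q-c)\ ,$$

where

$$\chi(t)=-\int_{-\infty}^tv\,\kappa(v)\,dv=\tfrac12(|t|+W)\,e^{-|t|/W}\ .$$

Direct integration gives $\int_{\mathbb R}\Phi=\mathcal R(q)+2W^2$. With $f^\pm=\min(\Gamma^\pm,\Phi)$, the two bounds combine to $\bar r\le f^++f^-$.

*Step 3: The shift loses only a fraction.* Let $\rho=e^{-3\lambda/W}=e^{-1/8}$. Both $\log\kappa$ and $\log\chi$ are Lipschitz with constant $1/W$. Hence $\Phi(c)\ge\rho\,\Phi(c\pm3\lambda)$ and, by the monotonicity of $\gamma^\pm$,

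$$\Gamma^\pm(c)\ge\int\kappa(u-c)\,\gamma^\pm(u,c\pm3\lambda)\,du\ge\rho\,\Gamma^\pm(c\pm3\lambda)\ .$$

In particular $f^\pm(c)\ge\rho f^\pm(c\pm3\lambda)$ on all of $\mathbb R$. Averaging (12) against $\kappa(u-c)$ now yields, for $c\in[0,1]$,

$$G^*(c)-\max_{S\in\mathcal G}G_c(S)\le\big[f^+(c)-\rho f^+(c+3\lambda)\big]+\big[f^-(c)-\rho f^-(c-3\lambda)\big]+C\lambda^2\ .$$

Both brackets are nonnegative, and each has integral over $\mathbb R$ at most $(1-\rho)\int\Phi\le\frac18\int\Phi$. The positive part of the left hand side therefore integrates over $[0,1]$ to at most $\frac14\mathcal R(q)+C\lambda^2$. Lemma 2 adds another $C\lambda^2$. $\square$

For the **proof** of Theorem 3, let $m_j=\lfloor n2^{-j-1}\rfloor$, and let $J$ be the largest $j\ge1$ with $m_j\ge8\Lambda$. If there is none, the claim follows from $\mathcal R\le1$. Otherwise start from $q=0$ and run stages of sizes $m_J,\dots,m_1$. They use at most $n$ observations, and the total failure probability is at most $2J\beta/n\le\beta$. Maximality of $J$ gives $2^{-J}\le C\Lambda/n$, so Lemma 3 yields

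$$\mathcal R(\hat q)\le4^{-J}+C\sum_{j=1}^J4^{-(j-1)}\big(2^j\Lambda/n\big)^{2/3}\le C\,(\Lambda/n)^{2/3}\ .\qquad\square$$

# 11 Summary and Discussion

We determined the worst-case rate at which a misspecified model of finite dimension can be matched when its best member is chosen anew for each cost. If the costs are spread out enough to make near-ties unlikely, the rate is $(D/n)^{2/3}$. The margin condition of classification theory, which concerns an unknown distribution, is thereby replaced with a condition on the costs that the analyst can check.

The results support the advice of BSS to average over a range of costs and to fit each cost separately, but they add a qualification. Separate fits alone can be slow at every cost (Section 8). The gain comes from refitting inside and outside the level sets of a probability estimate and then merging the fits (Section 10). In this sense class probability estimation helps classification even when the model cannot describe the class probabilities.

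Some limitations remain. We assumed a finite weight $\omega$, which excludes log-loss and boosting loss. Theorem 1 concerns expected excess risk, and its estimator is not efficient. Theorem 3 holds with high probability, but it is confined to two classes, loses a logarithm, and is only as efficient as exact minimization over the model.
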